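\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Almost Sure Synchronization of Narrow-Band Thermostats in Interconnected Refrigeration Systems:\\ Shared Air and Tree Layouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Set-point controllers in supermarket refrigerators tend to open all expansion valves together, which causes load peaks and frequent compressor switchings.
This behavior motivates optimization-based control, but it is known mainly from simulations and local stability analysis.
This paper proves that, for narrow temperature bands and two classes of layouts, heat exchange between display cases causes it from almost every initial state.
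We use a switched model with one temperature per case, common warming and cooling laws, and a constant evaporation temperature.
The main result concerns cases that exchange heat through shared air, so that the coupling is all-to-all.
If the band is narrower than an explicit threshold, almost every trajectory synchronizes exponentially fast.
The threshold is independent of the number of cases and of their sizes.
The proof shows that the exact switched dynamics expand a weighted volume until all valves open within a quarter of a nominal cycle.
The second result gives almost sure synchronization for rows of cases and all other tree layouts, under a band threshold that depends on the layout.
Restrictions on both the layout and the band are necessary.
Long rings can remain desynchronized however narrow the band is, and for equal warming and cooling rates the shared-air threshold cannot be enlarged by more than a factor of 24.
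\end{abstract}

\section{Introduction}

In a conventional supermarket refrigerator, every display case has its own thermostat.
The thermostat opens the expansion valve at the top of a temperature band and closes it at the bottom.
Although the thermostats do not communicate, their valves often move in unison.
The compressor rack then faces a demand that alternates between zero and its maximum.
The resulting compressor wear is a central issue in the benchmark problem of \cite{Larsen2007}.

Yang \cite{Yang} studies a refrigerator whose display cases exchange heat.
In a simulation with ten cases, the set-point controller produces nearly identical temperature profiles, and this observation motivates an optimization-based controller that desynchronizes the valves.
It also raises a basic question about the traditional controller.
Is synchronization a consequence of starting the cases in similar states, or does it occur however they are started?
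In the first event, staggering the valves once would remove the problem.
In the second, some change to the controller is needed.

This paper answers the question for narrow bands, in the version of Yang's model that has one temperature per case, common warming and cooling laws, and a constant evaporation temperature.
Our main result, Theorem~\ref{thm:air}, concerns any number of cases that exchange heat through shared air.
Under one explicit inequality, which bounds the width of the band, the initial states that fail to synchronize have Lebesgue measure zero.
The inequality does not involve the number of cases, and it allows arbitrarily weak heat exchange.
We also bound the probability that synchronization has not set in by a given time.

The difficulty is that two effects compete.
Between switchings, heat exchange reduces every temperature difference.
At a switching, it acts in the opposite direction: it slows a case that approaches a threshold and accelerates a case that leaves it.
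The two effects have the same order of magnitude, and the system has many invariant sets on which the cases form clusters.
We avoid classifying these sets by dividing volume in the state space by the product of the gaps between consecutive cases along the thermostat cycle.
An exact identity expresses the growth of this weighted volume through the mean temperature alone, and all growth rates proportional to the number of cases cancel.
What remains is the error of a trapezoidal rule, which can be bounded one valve at a time.

Our second result, Theorem~\ref{thm:tree}, concerns heat exchange between neighbors.
For a fixed tree layout, such as a row of cases, almost every trajectory synchronizes once the band is narrow enough.
Closing a long row of identical cases into a ring destroys this property.

\subsection{Related Work}

Synchronization of display cases is studied in \cite{Wisniewski2008, Wisniewski2009} through the limit cycles of small hybrid models and their stability and bifurcations.
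In that work the cases interact through the suction pressure.
We isolate the other interaction present in \cite{Yang}, namely heat exchange.
We are not aware of an earlier proof of synchronization from almost every initial state for an arbitrary number of heat-coupled thermostats.

The closest theorem is that of Mirollo and Strogatz \cite{Mirollo1990} for all-to-all pulse-coupled oscillators.
Their proof also uses volume expansion, but it relies on pulses that merge oscillators in finite time.
The flow considered here is invertible, so cases never merge.
Almost global results are also known for phase models with sinusoidal coupling \cite{Watanabe1994}, monotone coupling \cite{Mauroy2012}, or a gradient structure \cite{Mallada2013, Polyanskiy2025}, and recently for a ring of discrete-time oscillators with a Lyapunov function \cite{Buescu2026}.
A phase model only approximates a thermostat network, and almost global convergence need not survive a small perturbation.
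Theorem~\ref{thm:air} is therefore proved directly for the switched system.

Several ingredients have precedents.
The use of an expanding density to prove convergence from almost every state is due to Rantzer \cite{Rantzer2001}.
Products over consecutive gaps appear in the constants of motion of \cite{Watanabe1994}, and our trapezoidal error is a form of the cross-ratio distortion used in one-dimensional dynamics \cite{deMelo1993}.
Theorem~\ref{thm:tree} uses more standard tools.
It combines averaging \cite{Hoppensteadt1997}, adapted to switched dynamics, with arguments known for Kuramoto oscillators on trees \cite{Canale2008} and rings \cite{Wiley2006}.

\subsection{Outline}

Section~\ref{sec:model} introduces the closed-loop model.
Section~\ref{sec:air} states the main theorem and explains its mechanism.
Section~\ref{sec:tree} treats trees and rings, and Section~\ref{sec:examples} examines the band condition through two examples.
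The longer proofs are in the appendices.

\section{Interconnected Display Cases under Set-Point Control}\label{sec:model}

\subsection{Display Cases and Thermostats}

We start from the display case equations of \cite[Section 2.1]{Yang}.
We lump the food and the air of case $i$ into one temperature $T_i$ with heat capacity $c_i>0$, and we hold the evaporation temperature constant.
For $n\ge2$ cases this gives
\begin{equation}\label{eq:physical}
\dot T_i=a(T_\off-T_i)-a(T_\off-T_\on)u_i+\frac1{c_i}\sum_{j\ne i}k_{ij}(T_j-T_i),
\end{equation}
where $u_i=1$ if valve $i$ is open, $u_i=0$ otherwise, and $k_{ij}=k_{ji}\ge0$ are the heat transfer coefficients.
An isolated case relaxes at rate $a$ to $T_\off$ when its valve is closed and to $T_\on$ when it is open.
We assume that these three parameters are common to all cases.
The cases may differ in size.

Each valve opens when its temperature reaches $T^{\max}$ and closes when it reaches $T^{\min}$, where $T_\on<T^{\min}<T^{\max}<T_\off$.
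Let $W:=T^{\max}-T^{\min}$ be the width of the band, and set
\[
x_i:=\frac{T_i-T^{\min}}W,\qquad p:=\frac{a(T_\off-T^{\max})}W,\qquad q:=\frac{a(T^{\min}-T_\on)}W.
\]
With $b:=p+q+a$ and $\kappa_{ij}:=k_{ij}/c_i$, equation \eqref{eq:physical} becomes
\begin{equation}\label{eq:model}
\dot x_i=p+a(1-x_i)-bu_i+\sum_{j\ne i}\kappa_{ij}(x_j-x_i),\qquad 0\le x_i\le1.
\end{equation}
Thus $p$ and $q$ are the slowest warming and cooling rates of an isolated case, in band widths per unit time.
We study \eqref{eq:model} for $p,q>0$ and $a\ge0$, which includes the constant-rate model $a=0$.
The rate ratio and the nominal cycle length are
\[
r:=\frac{\min\{p,q\}}{\max\{p,q\}},\qquad P_0:=\frac1p+\frac1q.
\]

\subsection{Phases and Synchronization}

The temperature and valve position of case $i$ together form a \emph{phase} $\theta_i\in\mathbb R/2\mathbb Z$.
We let $\theta_i:=x_i$ if $u_i=0$ and $\theta_i:=2-x_i$ if $u_i=1$.
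The state space is then a torus, and ``almost every'' refers to its Lebesgue measure.
A trajectory \emph{synchronizes} if
\[
\Delta(t):=\max_{i,j}\operatorname{dist}(\theta_i(t),\theta_j(t))\to0\quad\text{as }t\to\infty.
\]
Without heat exchange, all cases have the same period and keep their initial time lags forever.

The following proposition collects the regularity properties that we need.

\begin{proposition}\label{prop:flow}
Suppose that $\sum_{j\ne i}\kappa_{ij}<\min\{p,q\}$ for every $i$.
Then the closed loop defines a flow $\Phi_t$, $t\in\mathbb R$, of bi-Lipschitz maps of the torus, with Lipschitz constants bounded on bounded time intervals.
For almost every initial state, no two valves switch simultaneously at any $t\ge0$.
Along such a trajectory, a variation $\delta x$ satisfies
\begin{equation}\label{eq:variation}
\delta\dot x_i=-a\,\delta x_i+\sum_{j\ne i}\kappa_{ij}(\delta x_j-\delta x_i)
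\end{equation}
between switchings.
When valve $i$ switches at time $t$, the component $\delta x_i$ is multiplied by $\dot x_i(t^+)/\dot x_i(t^-)$ and the other components are unchanged.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

\section{Synchronization through Shared Air}\label{sec:air}

\subsection{Main Result}

Suppose that case $i$ is connected, with heat transfer coefficient $\kappa c_i$, to a shared volume of air of negligible heat capacity.
That air has temperature $\sum_jm_jT_j$, where $m_j:=c_j/\sum_lc_l$, and hence
\begin{equation}\label{eq:air}
\kappa_{ij}=\kappa m_j,\qquad \kappa>0,\quad m_j>0,\quad \sum_jm_j=1.
\end{equation}
This class includes every connected pair of cases, as well as identical cases with equal heat exchange between all pairs.

We say that the valves are \emph{bunched at time $t$} if each of them switches from closed to open during $[t,t+P_0/4]$.
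Let $t^\star\in[0,\infty]$ be the first such time $t\ge0$.
In this section and its proofs, $C$ denotes positive constants that depend only on $r$.

\begin{theorem}\label{thm:air}
Consider \eqref{eq:model} with the shared-air coupling \eqref{eq:air}, and assume that
\begin{equation}\label{eq:band}
a+\kappa\le\frac r{12}\min\{p,q\}.
\end{equation}
Then, for every $n\ge2$ and all weights $m_j$, almost every trajectory synchronizes exponentially fast.
More precisely:
\begin{enumerate}
\item[(i)] If $t^\star<\infty$, then $\Delta(t)\le Ce^{-r\kappa(t-t^\star)/13}$ for all $t\ge t^\star$.
\item[(ii)] If the initial state is uniformly distributed on the torus, then
\[
\mathbb P(t^\star>\tau)\le\exp\Big(Cn\log n-\frac{r\kappa\tau}{600}\Big)\qquad\text{for all }\tau\ge0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:capture} and~\ref{app:tail}.
\end{proof}

In the variables of \eqref{eq:physical}, condition \eqref{eq:band} reads
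\begin{equation}\label{eq:bandphysical}
W\le\frac{r}{12(1+\kappa/a)}\min\{T_\off-T^{\max},\,T^{\min}-T_\on\}.
\end{equation}
For any strength of heat exchange, it therefore holds once the band is narrow enough.
Under this condition, almost every attempt to stagger the valves is eventually undone.
Because the convergence is exponential, the valves are all open or all closed except on a set of times of finite total length.
From a uniformly random state, bunching occurs within expected time $O(n\log n/\kappa)$ for fixed $r$.

\subsection{Expansion of a Weighted Volume}

The $n$ phases divide the circle into $n$ arcs.
Let $\Pi(\theta)$ be the product of their lengths, each measured as a fraction of the circle.
The next proposition says that the measure $d\theta/\Pi(\theta)$ expands until the valves are bunched, at a rate that does not depend on $n$.

\begin{proposition}\label{prop:volume}
Assume \eqref{eq:air} and \eqref{eq:band}, and let $\tau\ge0$.
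For almost every initial state $\theta$,
\begin{equation}\label{eq:gaplower}
\Pi(\Phi_\tau\theta)\ge C^{-n}e^{-4n\kappa\tau}\,\Pi(\theta).
\end{equation}
For almost every $\theta$ with $t^\star>\tau+2P_0$,
\begin{equation}\label{eq:expansion}
\frac{|\det D\Phi_\tau(\theta)|}{\Pi(\Phi_\tau\theta)}\ge\frac{C^{-n}e^{r\kappa\tau/300}}{\Pi(\theta)}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:volume}.
\end{proof}

The source of the expansion can be seen between switchings.
A gap between two cases with the same valve position shrinks at rate $a+\kappa$, so a product of $n$ such gaps shrinks at rate $n(a+\kappa)$.
Volume shrinks only at rate $n(a+\kappa)-\kappa$, because heat exchange does not change the mean temperature.
The quotient gains $\kappa$ per unit time.
The switchings take back part of this gain, and we show that they cannot take back all of it before the valves are bunched.

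\section{Synchronization through Neighboring Cases}\label{sec:tree}

We now let $k_{ij}=\kappa\hat k_{ij}$, where the symmetric coefficients $\hat k_{ij}\ge0$ are fixed and $\kappa>0$ sets the overall strength.
The \emph{layout} is the graph whose edges are the pairs with $\hat k_{ij}>0$.
Cases can now overtake one another along the cycle, so the argument of Section~\ref{sec:air} does not apply.

\begin{theorem}\label{thm:tree}
Fix $p$, $q$, the capacities $c_i$ and the coefficients $\hat k_{ij}$.
There is an $\varepsilon>0$, depending on these data, such that the following hold whenever $a\ge0$, $\kappa>0$ and $a+\kappa\le\varepsilon$.
\begin{enumerate}
\item[(i)] If the layout is a tree, almost every trajectory of \eqref{eq:model} synchronizes exponentially fast.
\item[(ii)] If the layout is a ring of $n>2+r+1/r$ cases with equal capacities and equal coefficients, there is a nonempty open set of initial states that do not synchronize.
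\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

The condition $a+\kappa\le\varepsilon$ is again a narrow-band condition.
Indeed, fix the distances $T_\off-T^{\max}$ and $T^{\min}-T_\on$, and rescale time so that $p$ and $q$ do not change with $W$.
Then $a$ and $\kappa$ are proportional to $W$.
For equal warming and cooling rates and a sufficiently narrow band, five identical cases in a row synchronize almost surely, whereas the same cases in a ring need not.

\section{Examples}\label{sec:examples}

\subsection{A One-Degree Band}

Let $T_\off=20^\circ$C and $T_\on=-17^\circ$C, and let the band be $[1,2]^\circ$C.
Then $p=q=18a$, and \eqref{eq:band} holds for $0<\kappa\le a/2$.
In this range, any number of cases that share air synchronize from almost every initial state.

\subsection{Failure for Wide Bands}

If the band is wide relative to the heat exchange, the open cases can keep the closed ones cold indefinitely.

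\begin{proposition}\label{prop:wide}
Assume \eqref{eq:air} with $n$ even and $m_j=1/n$.
If $p=q$ and $\kappa>2p$, there is a nonempty open set of initial states from which half of the valves stay open and the other half stay closed forever.
\end{proposition}
\begin{proof}
Let $z:=(p+a/2)/(a+\kappa)$, so that $0<z<1/2$.
Put half of the cases at $x_i=1/2+z$ with $u_i=0$, and the others at $x_i=1/2-z$ with $u_i=1$.
This is an equilibrium of \eqref{eq:model} in the interior of the band.
The system matrix is symmetric with eigenvalues $-a$ and $-a-\kappa$.
Hence the Euclidean distance to the equilibrium does not increase, and nearby trajectories never reach a threshold.
\end{proof}

Taking $a$ small shows that the constant $1/12$ in \eqref{eq:band} cannot be replaced by any number greater than $2$.

\section{Conclusions}

For first-order display cases with common warming and cooling laws and a narrow band, heat exchange synchronizes set-point controllers from almost every initial state in two settings: $(i)$ shared air, under an explicit band threshold that is uniform in the number of cases, and $(ii)$ tree layouts, under a threshold that depends on the layout.
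In these settings, an initial staggering of the valves cannot robustly replace a desynchronizing controller such as that of \cite{Yang}.

The results do not cover the full simulation model of \cite{Yang}, which has a five-degree band, separate food temperatures and a varying suction pressure.
Extending them to that model remains open, as does finding the best constant in \eqref{eq:band}.

\appendix

\section{Proof of Proposition \ref{prop:flow}}\label{app:flow}

\begin{proof}
Every phase moves forward at a speed bounded away from zero and infinity.
Hence switching times do not accumulate.
The dynamics are affine between switchings, so solutions exist and are unique in both time directions.

Let $\theta$ and $\tilde\theta$ be two solutions, lifted to $\mathbb R^n$.
Let $\nu_i(z,t)$ be the speed that case $i$ would have at phase $z$ if the other cases were at $\theta_j(t)$.
It is bounded away from zero and infinity.
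Since temperatures are Lipschitz in time, it is also Lipschitz in $t$, uniformly in $z$.
The function
\begin{equation}\label{eq:lag}
e_i(t):=\int_{\theta_i(t)}^{\tilde\theta_i(t)}\frac{dz}{\nu_i(z,t)}
\end{equation}
is locally Lipschitz and comparable to $\tilde\theta_i-\theta_i$.
Away from switchings,
\[
\dot e_i=\frac{\dot{\tilde\theta}_i-\nu_i(\tilde\theta_i,t)}{\nu_i(\tilde\theta_i,t)}+\int_{\theta_i}^{\tilde\theta_i}\partial_t\frac1{\nu_i(z,t)}\,dz.
\]
The numerator equals $\pm\sum_{j\ne i}\kappa_{ij}(\tilde x_j-x_j)$, so $\dot e_i=O(\max_j|e_j|)$.
Gronwall's inequality, applied in both time directions, gives the Lipschitz bounds.

Consider an initial state that is not on a threshold and has a first simultaneous switching at time $t>0$.
It is obtained from a point of an $(n-2)$-dimensional face by flowing backward for time $t$ through finitely many single, transversal switchings.
For each sequence of switchings, this is a smooth map of $n-1$ variables.
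These initial states therefore form a null set.
For fixed $t$, the states that lie on a threshold at time $0$ or $t$ also form a null set.

Near any remaining state, $\Phi_t$ is smooth, and linearization gives \eqref{eq:variation}.
A variation advances a switching of valve $i$ by the time $\delta x_i/\dot x_i(t^-)$.
Only the $i$th component of the vector field jumps there, which gives the stated factor.
\end{proof}

\section{Proof of Theorem \ref{thm:air}(i)}\label{app:capture}

The substitution $(x,u)\mapsto(1-x,1-u)$ exchanges $p$ and $q$.
After rescaling time, we may thus assume in Appendices~\ref{app:capture}--\ref{app:tail} that
\[
p=1,\qquad q=\frac1r,\qquad P_0=1+r,\qquad b=\frac{1+r}r+a,\qquad \lambda:=a+\kappa\le\frac r{12}.
\]
Constants in $O(\cdot)$ depend only on $r$ in these three appendices.

\subsection{Test Cases}

Fix a trajectory, defined for all real times, and let
\[
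\bar x:=\sum_jm_jx_j,\quad y:=1-\bar x,\quad \bar u:=\sum_jm_ju_j,\quad v:=1-\kappa y,\quad w:=q-\kappa\bar x.
\]
Then $v\in[1-\kappa,1]$, $w\in[q-\kappa,q]$ and $v+w+\lambda=b$.
Heat exchange cancels in the mean, so
\begin{equation}\label{eq:mean}
\dot y=b\bar u-1-ay,\qquad \dot{\bar x}=b(1-\bar u)-q-a\bar x.
\end{equation}
Every case obeys the same scalar equation
\begin{equation}\label{eq:test}
\dot x=v+\lambda(1-x)\quad\text{if }u=0,\qquad \dot x=-w-\lambda x\quad\text{if }u=1.
\end{equation}
A \emph{test case} is any solution of \eqref{eq:test} under the thermostat rule, with $v$ and $w$ given by the fixed trajectory.
By uniqueness, test cases do not overtake one another.

For two test cases, define $e$ as in \eqref{eq:lag}, using the speed in \eqref{eq:test}.
Since $|\dot{\bar x}|\le b$, we have $|\dot e|\le\kappa b|e|/(1-\kappa)$.
This gives the following \emph{comparison property}.
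On any time interval of length at most $4P_0$, the distance between the lifted phases of two test cases changes by at most a factor $C$.
If both pass a given lifted phase in that interval, the time between their passages is within a factor $C$ of this distance.

Let $d\mu:=e^{\lambda t}dt$, and write $\av f_I$ for the $\mu$-average of $f$ over an interval $I$.
A test case that opens at time $t$ closes at a time $\beta(t)$ and reopens at a time $F(t)$.
Integrating \eqref{eq:test} gives
\begin{equation}\label{eq:transit}
\int_t^{\beta(t)}w\,d\mu=e^{\lambda t},\qquad \int_{\beta(t)}^{F(t)}v\,d\mu=e^{\lambda\beta(t)}.
\end{equation}
In particular, $\beta$ and $F$ are increasing $C^1$ functions, and
\begin{equation}\label{eq:duration}
\lambda(\beta-t)=\log\Big(1+\frac\lambda{\av w_{[t,\beta]}}\Big),\qquad
\lambda(F-\beta)=\log\Big(1+\frac\lambda{\av v_{[\beta,F]}}\Big).
\end{equation}
Let $\sigma:=1+0.55\kappa$, which is at least $(1-\kappa)^{-1/2}$.
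The inequalities $z-z^2/2\le\log(1+z)\le z/\sqrt{1+z}$ for $z\ge0$ yield
\begin{equation}\label{eq:bounds}
(1-\lambda/2)r\le\beta-t\le\sigma r,\qquad 1-\lambda/2\le F-\beta\le\sigma.
\end{equation}

\subsection{Evolution of an Interval of Opening Times}

Let $I$ be a nondegenerate interval with left endpoint $t$, and let $B:=\beta(I)$.
We measure $I$ by
\[
\gamma(I):=e^{-\lambda t}\int_Iv\,d\mu,\qquad\text{so that}\qquad(1-\kappa)|I|\le\gamma(I)\le\frac{e^{\lambda|I|}-1}\lambda.
\]
Subtracting \eqref{eq:transit} at the two endpoints of $I$ gives
\begin{equation}\label{eq:transport}
\int_Bw\,d\mu=\int_I(w+\lambda)\,d\mu,\qquad \int_{F(I)}v\,d\mu=\int_B(v+\lambda)\,d\mu.
\end{equation}
For $z\in[0,1]$, define
\[
\Theta_1(z):=\log\frac{q+a+\kappa z}{1-\kappa z},\qquad \Theta_0(z):=\log\frac{1+a+\kappa z}{q-\kappa z}.
\]
Then $e^{\Theta_1(y)}=(w+\lambda)/v$ and $e^{\Theta_0(\bar x)}=(v+\lambda)/w$.
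These are the ratios of outgoing to incoming speed at an opening and at a closing, respectively.
From \eqref{eq:transport} we obtain the exact formula
\begin{equation}\label{eq:gap}
\log\frac{\gamma(F(I))}{\gamma(I)}=\Theta_1(\av y_I)+\Theta_0(\av{\bar x}_B)-\lambda(F(t)-t).
\end{equation}
Substituting \eqref{eq:duration}, we can also write it as
\begin{equation}\label{eq:gap2}
\log\frac{\gamma(F(I))}{\gamma(I)}=-\log\frac{\av v_I}{\av v_B}-\log\frac{\av w_B}{\av w_I}+E,
\end{equation}
where, with $L(z):=\log(1+\lambda/z)$,
\[
E=L(\av v_B)-L(\av v_{[\beta,F]})+L(\av w_I)-L(\av w_{[t,\beta]}).
\]
Since $|L'(z)|=\lambda/(z(z+\lambda))$,
\begin{equation}\label{eq:E}
|E|\le\frac{\kappa\lambda(1+r^2)}{1-\kappa}\le\frac{\kappa r(1+r)}{11}.
\end{equation}
Each of the two logarithms on the right of \eqref{eq:gap2} has absolute value at most $\kappa/(1-\kappa)$.
Hence, for every $I$,
\begin{equation}\label{eq:crude}
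\gamma(F(I))\ge e^{-3\kappa}\gamma(I).
\end{equation}

\subsection{Contraction of a Bunch}

\begin{proof}[Proof of Theorem \ref{thm:air}(i)]
Let $\psi:=0.28(1+r)$.
We first show that, if $I$ contains an opening time $o_j$ of every valve $j$ and $0<|I|\le\psi$, then
\begin{equation}\label{eq:contract}
\gamma(F(I))\le e^{-\kappa r(1+r)/12}\,\gamma(I).
\end{equation}
Let $\ell:=(1-\lambda/2)r$.
By \eqref{eq:bounds}, valve $j$ is open on $(o_j,o_j+\ell)$, and $[t,\beta(t)]$ contains $[t,t+\ell]$.
Integrating \eqref{eq:mean} gives
\begin{equation}\label{eq:drop}
\bar x(t)-\bar x(\beta(t))\ge b\sum_jm_j(\ell-|t-o_j|)_+-(1+a)\sigma r.
\end{equation}

We average \eqref{eq:drop} over $I$.
Because $z/(e^z-1)\ge1-z/2$, the normalized measure $\mu$ on $I$ has density at least $(1-\lambda\psi/2)/|I|$.
The point $o_j$ splits $I$ into two parts of length at most $\psi$.
On each part, the uniform average of $(\ell-|t-o_j|)_+$ is at least
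\[
\frac1\psi\int_0^\psi(\ell-s)_+\,ds\ge\frac1\psi\int_0^{0.56r}(\ell-s)\,ds=\frac{2r^2}{1+r}\Big(0.72-\frac\lambda2\Big).
\]
Since $b\ge(1+r)/r$ and $(1+a)\sigma\le e^\lambda\le1.09$, it follows that
\[
\av{\bar x}_I-\av{\bar x\circ\beta}_I\ge2r\Big(0.72-\frac\lambda2\Big)(1-0.28\lambda)-1.09r\ge0.23r.
\]

By \eqref{eq:transit}, $\av{\bar x}_B=\av{\rho\cdot(\bar x\circ\beta)}_I$, where $\rho(t)$ is proportional to $(w(t)+\lambda)/w(\beta(t))$ and $\av\rho_I=1$.
The ratio of any two values of $\rho$ is at most $(1-\kappa)^{-2}$.
Its range therefore has length at most $(1-\kappa)^{-2}-1\le0.2r$.
The covariance of two functions is at most a quarter of the product of the lengths of their ranges, so $\av{\bar x}_B\le\av{\bar x\circ\beta}_I+0.05r$.
Thus
\[
d:=\av{\bar x}_I-\av{\bar x}_B\ge0.18r.
\]
We have $\av v_I-\av v_B=\av w_B-\av w_I=\kappa d$, with $v\le1$ and $w\le1/r$.
By \eqref{eq:gap2} and \eqref{eq:E},
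\[
\log\frac{\gamma(F(I))}{\gamma(I)}\le-\kappa(1+r)\Big(d-\frac r{11}\Big)\le-\frac{\kappa r(1+r)}{12},
\]
which is \eqref{eq:contract}.

Now let $I$ be the smallest interval containing the openings in $[t^\star,t^\star+P_0/4]$.
If $|I|=0$, the cases are already synchronous.
Otherwise, $\lambda|I|\le1/24$ and
\[
\frac{\gamma(I)}{1-\kappa}\le\frac{12}{11}\cdot1.022\cdot\frac{1+r}4\le\psi.
\]
By induction, every $F^k(I)$ contains an opening of each valve, has length at most $\psi$, and satisfies \eqref{eq:contract}.
A cycle lasts at most $\sigma(1+r)\le\frac{13}{12}(1+r)$.
The comparison property now gives the claimed bound on $\Delta(t)$.
\end{proof}

\section{Proof of Proposition \ref{prop:volume}}\label{app:volume}

\begin{proof}
We exclude the null sets in the proof of Proposition~\ref{prop:flow}; in particular, the phases are distinct.
Let $t_1<t_2<\cdots$ be the positive opening times of all valves, and let $N$ be the number of them in $(0,\tau]$.
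Cyclic order is preserved, so $t_{k+n}=F(t_k)$.
Put $I_k:=[t_k,t_{k+1}]$ and $B_k:=\beta(I_k)$.
No valve opens in the interior of $I_k$, and no valve closes in the interior of $B_k$.
The comparison property gives
\begin{equation}\label{eq:compare}
\log\Pi(\theta)=\sum_{k=1}^n\log\gamma(I_k)+O(n),\qquad
\log\Pi(\Phi_\tau\theta)=\sum_{k=N+1}^{N+n}\log\gamma(I_k)+O(n).
\end{equation}
By \eqref{eq:bounds}, $N\le n(1+24\tau/23)$.
Since $F(I_k)=I_{k+n}$, multiplying \eqref{eq:crude} over $k\le N$ proves \eqref{eq:gaplower}.

\medskip\noindent\emph{Step 1: The volume identity.}
The matrix of \eqref{eq:variation} has trace $\sum_i(-\lambda+\kappa m_i)=\kappa-n\lambda$.
Apart from at most $2n$ exceptions, the closing times in $(0,\tau]$ are the times $\beta(t_k)$ with $k\le N$.
Proposition~\ref{prop:flow} therefore gives
\[
\log|\det D\Phi_\tau|=(\kappa-n\lambda)\tau+\sum_{k=1}^N\big[\Theta_1(y(t_k))+\Theta_0(\bar x(\beta(t_k)))\big]+O(n).
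\]
We also have $\sum_{k\le N}(t_{k+n}-t_k)=n\tau+O(n)$.
Summing \eqref{eq:gap} and using \eqref{eq:compare} gives
\[
\log\frac{\Pi(\Phi_\tau\theta)}{\Pi(\theta)}=-n\lambda\tau+\sum_{k=1}^N\big[\Theta_1(\av y_{I_k})+\Theta_0(\av{\bar x}_{B_k})\big]+O(n).
\]
For an interval $I=[t,t']$, define
\[
\mathcal D_1(I):=\Theta_1(\av y_I)-\frac{\Theta_1(y(t))+\Theta_1(y(t'))}2,
\]
and define $\mathcal D_0$ in the same way from $\Theta_0$ and $\bar x$.
Replacing left-endpoint values by averages of the two endpoint values changes the sums above only by boundary terms.
Hence
\begin{equation}\label{eq:identity}
\log\frac{|\det D\Phi_\tau(\theta)|\,\Pi(\theta)}{\Pi(\Phi_\tau\theta)}=\kappa\tau-S+O(n),\qquad
S:=\sum_{k=1}^N\big[\mathcal D_1(I_k)+\mathcal D_0(B_k)\big].
\end{equation}
It remains to prove that $S\le(1-r/300)\kappa\tau+O(1)$ when $t^\star>\tau+2P_0$.

\medskip\noindent\emph{Step 2: One interval.}
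Let $\delta:=\kappa/(1-\kappa)$.
Each of the functions
\[
\frac{\Theta_1'(z)}\kappa=\frac1{1-\kappa z}+\frac1{q+a+\kappa z},\qquad
\frac{\Theta_0'(z)}\kappa=\frac1{q-\kappa z}+\frac1{1+a+\kappa z}
\]
is the sum of an increasing and a decreasing function, each varying by at most $\delta$ on $[0,1]$.
Its range thus has length at most $\delta$, and its value at zero is at most $1+r$.
Taking the midpoint of the range, we can write
\[
\Theta_\iota(z)=\kappa\big(A_\iota z+R_\iota(z)\big),\qquad 0<A_\iota\le A:=1+r+\delta/2\qquad(\iota=0,1),
\]
where $R_\iota$ has Lipschitz constant at most $\delta/2$.

Consider $I=I_k$, and shift time so that $I=[0,g]$.
The function $y$ takes the value $\av y_I$ somewhere in $I$.
Hence $R_1$ contributes at most $(\delta/4)\int_I|\dot y|\,dt$ to $\mathcal D_1(I)/\kappa$.
For the linear part, let $\chi(t):=(e^{\lambda t}-1)/(e^{\lambda g}-1)$.
Integration by parts gives
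\[
\av y_I-\frac{y(0)+y(g)}2=\int_0^g\Big(\frac12-\frac tg\Big)\dot y\,dt+\int_0^g\Big(\frac tg-\chi(t)\Big)\dot y\,dt.
\]
Convexity of $\chi$ and $\chi'(0)\ge(1-\lambda g/2)/g$ imply $0\le t/g-\chi(t)\le\lambda t/2$.
The second integral is thus at most $(\lambda/2)\int_0^gt(\dot y)_+\,dt$.

In the first integral we substitute $\dot y=b\bar u-1-ay$.
Constants contribute zero, and the term $-ay$ contributes
\[
a\int_0^g\frac{t(g-t)}{2g}\,\dot y\,dt\le\frac a2\int_0^gt(\dot y)_+\,dt.
\]
Since no valve opens inside $I$, each $u_j$ either is constant or drops from $1$ to $0$ at one time $s_j$.
In the latter case it contributes $bm_js_j(g-s_j)/(2g)$.
Using $\dot y=-\sum_jm_j\dot x_j$, we conclude that
\begin{equation}\label{eq:one}
\frac{\mathcal D_1(I)}\kappa\le\sum_jm_j\bigg[Ab\,\frac{s_j(g-s_j)}{2g}+A\,\frac{\lambda+a}2\int_0^gt(-\dot x_j)_+\,dt+\frac\delta4\int_0^g|\dot x_j|\,dt\bigg],
\end{equation}
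where $s_j:=0$ if $u_j$ is constant.
The second equation in \eqref{eq:mean} gives the same bound for $\mathcal D_0(B_k)$.
There $s_j$ is an opening time, and $(\dot x_j)_+$ replaces $(-\dot x_j)_+$.

\medskip\noindent\emph{Step 3: One cycle of one case.}
Assume $t^\star>\tau+2P_0$.
For $k\le N$, the valves are not bunched at $t_{k+1}$, so $t_{k+n}-t_{k+1}>(1+r)/4$.
Observe that
\begin{align*}
|I_k|&=(t_{k+n}-t_k)-(t_{k+n}-t_{k+1}),\\
|B_k|&=(\beta(t_{k+1})-t_{k+1})+(t_{k+n}-\beta(t_k))-(t_{k+n}-t_{k+1}).
\end{align*}
By \eqref{eq:bounds}, all these intervals have length $g\le(1+r)(\sigma-1/4)$.

The three terms in the bracket of \eqref{eq:one} are nonnegative.
We bound their totals, over all the intervals $I_k$ and $B_k$, during one full cycle of case $j$.

The first term occurs at most twice, once for the closing and once for the opening.
In both instances the switching splits its interval into two parts, and valve $j$ is open throughout one of them.
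Let $s\le\sigma r$ be the length of that part.
By the Cauchy--Schwarz inequality,
\[
\frac{s(g-s)}g\le\frac{s+r^2(g-s)}{(1+r)^2}=\frac{(1-r^2)s+r^2g}{(1+r)^2}\le\frac r{1+r}\Big(\sigma-\frac r4\Big).
\]
Since $br/(1+r)\le1+a/2$ and $\sigma-r/4\le1$, the two occurrences total at most $A(\sigma-r/4+a/2)$.

In the second term, $t$ is the time since the start of the current interval.
While case $j$ cools within some $I_k$, this is at most the time since valve $j$ opened.
Integration by parts bounds the integral over the whole cooling period by
\[
\int_{\text{cooling}}x_j\,dt\le\int_0^1\frac{x\,dx}{q-\kappa}\le\frac{6r}{11}.
\]
The corresponding integral for the warming period and the intervals $B_k$ is at most $6/11$.
The second term therefore totals at most $\frac3{11}A(\lambda+a)(1+r)$.

The variation of $x_j$ over a cycle is $2$, and it is counted once for each of the two families of intervals.
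The third term totals at most $\delta$.

Altogether, one cycle contributes at most $AM+\delta$, where
\[
M:=1-\frac r4+0.55\kappa+\frac a2+\frac3{11}(\kappa+2a)(1+r)\le1-\frac r4+1.6\lambda<1.
\]
Thus $AM+\delta\le(1+r)M+\frac{18}{11}\kappa$.
Using $3(1+r)+18/(1+r)\le21$ for $0<r\le1$, we obtain
\begin{align*}
\frac{AM+\delta}{1+r}&\le1-\frac r4+\Big(0.55+\frac{21}{11}\Big)\kappa+1.6a\le1-\frac r4+2.46\lambda\\
&\le1-\frac\lambda2-\frac r{300}\le\Big(1-\frac r{300}\Big)\Big(1-\frac\lambda2\Big).
\end{align*}
The third inequality uses $\lambda\le r/12$.

\medskip\noindent\emph{Step 4: Summation.}
By \eqref{eq:bounds}, each cycle lasts at least $(1+r)(1-\lambda/2)$.
Its contribution is therefore at most $1-r/300$ times its duration.
The intervals $I_k$ and $B_k$ with $k\le N$ lie in $[0,\tau+O(1)]$.
Summing over the cycles that meet this range, and using $\sum_jm_j=1$, gives $S\le(1-r/300)\kappa\tau+O(1)$.
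Together with \eqref{eq:identity}, this proves \eqref{eq:expansion}.
\end{proof}

\section{Proof of Theorem \ref{thm:air}(ii)}\label{app:tail}

\begin{proof}
The density $1/\Pi$ is not integrable, so we use $\Pi^{\eta-1}$ with $\eta:=r/(2400n)$.
Let $d\theta$ be the uniform probability measure on the torus.
Under this measure the $n$ arc fractions are uniform on the simplex, and the Dirichlet integral gives
\[
\int\Pi^{\eta-1}d\theta=\frac{\Gamma(n)\Gamma(\eta)^n}{\Gamma(n\eta)}\le(n-1)!\,\eta^{-n}.
\]
Let $\Omega:=\{\theta:t^\star>\tau+2P_0\}$.
By Proposition~\ref{prop:volume} and $\Pi\le1$, almost every $\theta\in\Omega$ satisfies
\[
\Pi(\Phi_\tau\theta)^{\eta-1}|\det D\Phi_\tau(\theta)|\ge C^{-n}e^{(r/300-4n\eta)\kappa\tau}\,\Pi(\theta)^{\eta-1}\ge C^{-n}e^{r\kappa\tau/600}.
\]
We integrate over $\Omega$ and change variables under the bi-Lipschitz map $\Phi_\tau$.
This yields
\[
\mathbb P(\Omega)\le C^n(n-1)!\,\eta^{-n}e^{-r\kappa\tau/600}.
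\]
Since $2\kappa P_0\le1/3$, the shift by $2P_0$ can be absorbed into the constant, which proves (ii).
Letting $\tau\to\infty$ shows that $t^\star$ is finite almost everywhere.
Part (i) then gives exponential synchronization from almost every state.
\end{proof}

\section{Proof of Theorem \ref{thm:tree}}\label{app:tree}

\begin{proof}
Rescale time so that $P_0=1$, and let $\lambda:=a+\kappa$ be small.
Constants may now depend on all the fixed data.
We use the inner product $\sum_ic_i\xi_i\xi_i'$ on $\mathbb R^n$, and $\mathbf 1$ denotes the vector of ones.

\medskip\noindent\emph{Step 1: The averaged system.}
An isolated case has period $P_a=1+O(a)$.
Reparametrize its cycle by $\varphi\in\mathbb R/\mathbb Z$, so that it moves at the constant speed $1/P_a$ and closes at $\varphi=0$.
This change of coordinates is bi-Lipschitz.
Write $x=X_a(\varphi)$.
The profile $X_0$ is a triangular wave with slopes $p$ and $-q$.
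We have $X_a=X_0+O(a)$ everywhere, and $X_a'=X_0'+O(a)$ outside a set of measure $O(a)$.
Define
\[
H(z):=\int_0^1\frac{X_0(s+z)-X_0(s)}{X_0'(s)}\,ds,\qquad \omega:=\frac r{1+r}.
\]
For $|z|\le1/2$, the ratio $X_0'(s+z)/X_0'(s)$ equals $-q/p$ on a set of measure $\min\{|z|,\omega\}$, equals $-p/q$ on another such set, and equals $1$ elsewhere.
Hence
\[
h(z):=H'(z)=1-\Big(2+r+\frac1r\Big)\min\{|z|,\omega\}.
\]
Thus $H$ is odd and periodic, and $h$ is Lipschitz with $h(0)=1$ and $h(1/2)=-r$.
Moreover, $H$ is concave on $[0,1/2]$, and its only zeros modulo $1$ are $0$ and $1/2$.

Let $Q$ be a periodic antiderivative of $H$.
The averaged system
\begin{equation}\label{eq:averaged}
\dot\varphi_i=\frac1{c_i}\sum_j\hat k_{ij}H(\varphi_j-\varphi_i)
\end{equation}
is the gradient descent flow of $\mathcal E(\varphi):=\sum_{i<j}\hat k_{ij}Q(\varphi_i-\varphi_j)$.
Let $G$ be its time-one map.

\medskip\noindent\emph{Step 2: Approximation in the Lipschitz norm.}
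The exact phases satisfy
\[
\dot\varphi_i=\frac1{P_a}+\frac\kappa{c_i}\sum_j\hat k_{ij}\frac{X_a(\varphi_j)-X_a(\varphi_i)}{X_a'(\varphi_i)}.
\]
For a variation, set $\zeta_i:=\delta x_i/\dot x_i$, so that $\delta\varphi_i=(1+O(\lambda))\zeta_i$.
By Proposition~\ref{prop:flow}, $\zeta$ is continuous at switchings.
Between switchings, both $\delta x$ and $\dot x$ solve \eqref{eq:variation}, and hence
\[
\dot\zeta_i=\frac\kappa{c_i}\sum_j\hat k_{ij}\frac{\dot x_j}{\dot x_i}(\zeta_j-\zeta_i).
\]
For $0\le t\le P_a$, we have $\varphi_i(t)=\varphi_i(0)+t/P_a+O(\kappa)$.
Outside a set of times of measure $O(\lambda)$, both $\dot x_i(t)$ and $X_a'(\varphi_i(t))$ therefore equal $X_0'(\varphi_i(0)+t/P_a)+O(\lambda)$.
Their absolute values are always bounded away from zero and infinity.
Consequently,
\begin{align*}
\varphi_i(P_a)&=\varphi_i+1+\kappa P_a\Big[\frac1{c_i}\sum_j\hat k_{ij}H(\varphi_j-\varphi_i)+O(\lambda)\Big],\\
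\zeta_i(P_a)&=\zeta_i+\kappa P_a\Big[\frac1{c_i}\sum_j\hat k_{ij}h(\varphi_j-\varphi_i)(\zeta_j-\zeta_i)+O(\lambda|\zeta|)\Big],
\end{align*}
with the right-hand sides evaluated at time zero.
These are perturbed Euler steps for \eqref{eq:averaged} and its variational equation.

Let $\Psi$ be the exact flow over $\lfloor1/(\kappa P_a)\rfloor$ periods of length $P_a$, with that number of full turns subtracted in the lift.
The discrete Gronwall inequality gives $\Psi=G+O(\lambda)$ everywhere and $D\Psi=DG+O(\lambda)$ almost everywhere.
Since $\Psi$ is Lipschitz, the lift of $\Psi-G$ has Lipschitz constant $O(\lambda)$.

\medskip\noindent\emph{Step 3: On a tree, every orbit settles near a critical circle.}
Summing the equations $\partial_i\mathcal E=0$ over one side of an edge $ij$ gives $H(\varphi_i-\varphi_j)=0$.
The critical set thus consists of $2^{n-1}$ circles parallel to $\mathbf 1$, on which each edge difference is $0$ or $1/2$.
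Let $U(\rho)$ be the union of the open tubes of radius $\rho$ around them.
For small $\rho$, the minimum $\alpha(\rho)$ of $\mathcal E-\mathcal E\circ G$ outside $U(\rho)$ is positive.

Fix $\rho$ small enough for Step 4, and so small that the tubes are disjoint and, for small $\lambda$, no step of $\Psi$ leads from one tube into another.
Choose $\rho'<\rho$ so that on each $\rho'$-tube, $\mathcal E$ is within $\alpha(\rho)/8$ of its critical value.
For small $\lambda$, a step of $\Psi$ from outside $U(\rho')$ lowers $\mathcal E$ by at least $\alpha(\rho')/2$, and a step from outside $U(\rho)$ lowers it by at least $\alpha(\rho)/2$.
No step raises it by more than $\alpha(\rho)/8$.

Every orbit therefore visits $U(\rho')$ infinitely often.
Between consecutive visits, it either stays in one $\rho$-tube or lowers $\mathcal E$ by at least $3\alpha(\rho)/8$.
In the latter event it arrives at a circle with a strictly lower critical value, which can happen only finitely often.
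Hence every orbit eventually stays in one $\rho$-tube.

\medskip\noindent\emph{Step 4: Behavior inside the tubes.}
At a critical circle, the Hessian of $\mathcal E$ is the quadratic form
\begin{equation}\label{eq:hessian}
\sum_{i<j}\hat k_{ij}h(\varphi_i-\varphi_j)(\xi_i-\xi_j)^2.
\end{equation}
The derivative $\Lambda$ of $G$ there is the exponential of minus the associated self-adjoint operator, and $\Lambda\mathbf 1=\mathbf 1$.
Lift the tube to a convex tube in $\mathbb R^n$.
For any given $\delta>0$ and sufficiently small $\rho$ and $\lambda$, Step 2 shows that
\begin{equation}\label{eq:linear}
|\Psi(\varphi+\xi)-\Psi(\varphi)-\Lambda\xi|\le\delta|\xi|
\end{equation}
whenever $\varphi$ and $\varphi+\xi$ lie in this tube.
An orbit that stays in the tube on the torus has a lift that stays in the lifted tube.

Suppose that some edge difference on the circle is $1/2$.
On a tree, the edge differences of $\xi$ can be chosen independently, so \eqref{eq:hessian} takes a negative value.
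Let $E^u\ne\{0\}$ be the span of the eigenvectors of $\Lambda$ with eigenvalue greater than $1$.
Choose $\delta$ so that these eigenvalues are at least $1+5\delta$, and write $\xi=\xi^u+\xi^c$ with $\xi^u\in E^u$ and $\xi^c\perp E^u$.
If the difference $\xi$ of two points in the tube satisfies $|\xi^u|\ge|\xi^c|$, then \eqref{eq:linear} shows that the difference $\tilde\xi$ of their images satisfies
\[
|\tilde\xi^u|\ge(1+3\delta)|\xi^u|,\qquad|\tilde\xi^c|\le(1+2\delta)|\xi^u|.
\]
The condition is preserved, and $|\xi^u|$ grows geometrically.
But $|\xi^u|\le2\rho$ in the tube, because $E^u\perp\mathbf 1$.
Hence the Borel set of points that stay in this tube forever meets each translate of $E^u$ in at most one point.
It is null by Fubini's theorem, and so are its preimages under the bi-Lipschitz maps $\Psi^k$.

Almost every orbit thus ends in the tube around the diagonal.
There $\Lambda$ is a strict contraction on $\mathbf 1^\perp$.
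The diagonal is invariant under the exact flow.
Applying \eqref{eq:linear} to a point and its orthogonal projection onto the diagonal shows that, for small $\delta$, the distance to the diagonal decreases geometrically.
The Lipschitz bounds of Proposition~\ref{prop:flow} extend this to intermediate times, which proves (i).

\medskip\noindent\emph{Step 5: Rings.}
Since $H$ is odd, the circle through $\varphi_i=i/n$ is critical on a uniform ring.
If $n>2+r+1/r$, then $h(\pm1/n)>0$, so \eqref{eq:hessian} is positive definite on $\mathbf 1^\perp$.
Hence $G$ maps a small closed tube around this circle into its interior, and so does $\Psi$ for small $\lambda$.
This tube has positive distance from the diagonal, which proves (ii).
\end{proof}

\end{document}
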